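# Removing the Design Bias Can Slow Gamma Kernel Regression: Sharp Global Exponents for Local Polynomial and Re-weighted Nadaraya-Watson Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gamma kernel local linear and re-weighted Nadaraya-Watson estimators are first-order equivalent at interior points, where both remove the design bias of the Nadaraya-Watson estimator. We determine the density-weighted integrated squared errors of all three estimators, up to logarithmic factors and simultaneously over a polynomial range of constant smoothing parameters. The data are geometrically β-mixing with bounded conditional densities, the errors are nondegenerate and light-tailed, and the regression function is smooth and nonlinear. The regressor density behaves like $x^{\nu-1}$ at the origin, with $\nu\ge1$, and has an exponential-type tail. When $\nu=1$, the best attainable errors are $T^{-4/5}$ for the Nadaraya-Watson estimator, $T^{-5/7}$ for its re-weighted version and $T^{-2/3}$ for the local linear estimator. Re-weighting preserves the exponent $4/5$ if and only if $\nu\ge(13+\sqrt{73})/12$. We also treat local polynomials of every odd degree, and show that simple modifications restore the usual exponents. The results cover square-root diffusions that satisfy the Feller condition and are sampled at a fixed interval.

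**Keywords:** Gamma kernel; lower bounds; empirical likelihood weights; local polynomial regression; sparse design; square-root diffusion.

**JEL classification numbers:** C13; C14; C22.

## 1 Introduction

This paper asks how accurately Gamma kernel smoothers can estimate an entire regression curve. Let $\{(X_t,Y_t)\}$ be a stationary process in which $X_t>0$ has density $f$, and let
$$m(x)=E(Y_t\mid X_t=x).$$
Gospodinov and Hirukawa (2008; henceforth GH) study the Nadaraya-Watson (NW), local linear (LL) and re-weighted Nadaraya-Watson (RNW) estimators of $m$ with asymmetric kernels. At an interior point the three have the same asymptotic variance and the same optimal rate $T^{-4/5}$, and only NW has a bias that depends on $f$.

Two matters remain unresolved there. First, GH give no result for RNW near the origin, and state that its behavior in that region does not affect its global properties. Second, they regard asymmetric kernels as well suited to sparse regions, yet LL performs worse than NW in their simulations.

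The related literature is mostly pointwise. RNW goes back to Hall and Presnell (1999) and Hall, Wolff and Yao (1999). For symmetric kernels, Cai (2001, 2002) shows that it keeps the interior orders of bias and variance at a fixed multiple of the bandwidth from the boundary. Schennach (2007) shows, in a parametric setting, that empirical likelihood weights can concentrate on a few observations when the moment condition is violated. For LL, Seifert and Gasser (1996) identify clustered design points as a source of unbounded variance. However, Hall and Marron (1997) find that many infinitely supported kernels give the classical mean squared error without shrinkage, and Chen (2002) recommends the Gamma LL estimator for its finite variance and its resistance to sparse design. Known non-minimaxity results for asymmetric kernel density estimators (Bertin, Genest, Klutchnikoff and Ouimet, 2023; Ouimet, 2026) involve smoothness above two or losses stronger than squared error.

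We show that both ways of removing the design bias can cost a power of $T$ under squared error. For RNW, a single observation receives almost all the weight throughout a thin layer near the origin, even though the estimator is well defined there. For LL, the loss comes from one close pair of observations in the right tail. We obtain upper and lower bounds that agree up to logarithms. They hold for each fixed process satisfying our conditions and simultaneously over smoothing parameters, so they also apply to cross-validation and to an oracle choice. To our knowledge, the resulting exponents for RNW and for local polynomials are new.

Section 2 states and discusses the results. Section 3 applies them to the square-root model of the spot rate, and Section 4 concludes. The proofs are in the appendices.

We write $L=\log T$. The letters $c$ and $C$ denote positive constants that may change from line to line but do not depend on $T$, $x$ or the smoothing parameter. The notation $A\asymp B$ means $cB\le A\le CB$, while $A\lesssim B$ means $A\le L^CB$ for large $T$. A quantity is *negligible* if it is $O(T^{-a})$ for every $a>0$.

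## 2 Global Accuracy of Gamma Kernel Regression for Time Series Data

### 2.1 Nonparametric Regression Estimators

Up to a factor that does not depend on $u$, the Gamma kernel of Chen (2000) is
$$k_{x,b}(u)=\exp\{-D(x,u)/b\},\qquad D(x,u)=u-x-x\log(u/x).$$
Put $k_t=k_{x,b}(X_t)$. The NW and RNW estimators are
$$\hat m^{nw}_b(x)=\frac{\sum_t k_tY_t}{\sum_tk_t},\qquad \hat m^{rnw}_b(x)=\frac{\sum_t\pi_tk_tY_t}{\sum_t\pi_tk_t},\qquad \pi_t=\frac1{1+\lambda(X_t-x)k_t}.$$
Here $\lambda$ is the unique number for which all $\pi_t>0$ and
$$\sum_t\pi_t(X_t-x)k_t=0.\tag{1}$$
It exists exactly when $x$ lies in $\mathcal D=(\min_tX_t,\max_tX_t)$.

For odd $p$, the local polynomial estimator $\hat m^{(p)}_b(x)$ is $P(x)$, where $P$ minimizes $\sum_tk_t\{Y_t-P(X_t)\}^2$ over polynomials of degree at most $p$. The LL estimator is the case $p=1$.

We measure accuracy by
$$R(\hat m)=\int_{\mathcal D}\{\hat m(x)-m(x)\}^2f(x)\,dx.$$
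This is the excess prediction error over the range of the data. Our lower bounds therefore owe nothing to extrapolation beyond the sample, and they hold for any extension of the estimators to $(0,\infty)$.

### 2.2 Asymptotic Properties of Estimators

Fix an odd $p\ge1$, taking $p=1$ when only NW, RNW and LL are considered. Let $\epsilon_t=Y_t-m(X_t)$. We impose the following conditions.

**(A1)** The process $\{(X_t,Y_t)\}$ is strictly stationary, with β-mixing coefficients $\beta(j)\le Ce^{-cj}$.

**(A2)** The law of $X_t$ given $\{X_s:s<t\}$ has a density bounded by a constant.

**(A3)** $f(x)=x^{\nu-1}e^{-U(x)}$, where $\nu\ge1$, $U\in C^2[0,\infty)$, $U'$ has at most polynomial growth, and $\liminf_{x\to\infty}U'(x)>0$.

**(A4)** $m\in C^{p+2}[0,\infty)$, and its derivatives up to order $p+2$ have at most polynomial growth.

**(A5)** $E\exp(|\epsilon_t|^{a_0})<\infty$ for some $a_0>0$. There is $c_0>0$ such that $\Pr(|\epsilon_t-y|\ge c_0\mid X_t=x)\ge c_0$ for all $x>0$ and $y\in\mathbb R$.

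Condition (A1) is stronger than the mixing condition of GH. Condition (A3) includes the exponential and half-normal densities and the Gamma densities with shape at least one. The errors may be heteroskedastic and may determine future regressors, so autoregressions are allowed.

Fix $\eta\in(0,1/(p+2)]$ and let $B_T=[T^{-1},T^{-\eta}]$. We write $A_T(b)\approx a_T(b)$ if, for some $C$,
$$\Pr\{L^{-C}a_T(b)\le A_T(b)\le L^Ca_T(b)\text{ for all }b\in B_T\}\to1.$$

**Theorem 1.** *Under (A1)-(A5), if $m''\not\equiv0$, then*
$$R(\hat m_b^{nw})\approx b^2+\frac1{T\sqrt b},$$
$$R(\hat m_b^{rnw})\approx b^2+\frac1{T\sqrt b}+\frac{(Tb^\nu)^\gamma}{T},\qquad\gamma=\frac{3\nu-1}{4\nu-1}.$$

**Proof.** See Appendix A. ■

**Theorem 2.** *Under (A1)-(A5), if $m^{(p+1)}\not\equiv0$, then*
$$R(\hat m_b^{(p)})\approx b^{p+1}+\frac1{Tb}.$$
*The same holds if the Gamma kernel is replaced by the Gaussian kernel with variance $b$.*

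**Proof.** See Appendix A. ■

**Corollary 1.** *Under the conditions of the respective theorems,*
$$\inf_{b\in B_T}R(\hat m_b^{nw})\approx T^{-4/5},\qquad \inf_{b\in B_T}R(\hat m_b^{rnw})\approx T^{-r(\nu)},\qquad\inf_{b\in B_T}R(\hat m_b^{(p)})\approx T^{-(p+1)/(p+2)},$$
*where*
$$r(\nu)=\min\left\{\frac45,\ \frac{6\nu^2-\nu}{6\nu^2+2\nu-1}\right\}.$$
*In particular, $r(1)=5/7$, and $r(\nu)=4/5$ if and only if $\nu\ge\nu^*=(13+\sqrt{73})/12=1.795\ldots$.*

**Proof.** For RNW, the middle term decreases in $b$ and the other two increase. The middle term meets the first at $b=T^{-2/5}$ and the third at $b=T^{-(6\nu-2)/(6\nu^2+2\nu-1)}$. The smaller of these two values is optimal in order. It is $T^{-2/5}$ exactly when $6\nu^2-13\nu+4\ge0$. The other two cases follow by balancing two terms. ■

#### 2.2.1 Discussion of results

**Ranking of the estimators.** Up to logarithms, the corollary gives the following orders.

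| Estimator | Optimal $b$ | Smallest error |
|---|---|---|
| NW | $T^{-2/5}$ | $T^{-4/5}$ |
| RNW, $\nu\ge\nu^*$ | $T^{-2/5}$ | $T^{-4/5}$ |
| RNW, $\nu=1$ | $T^{-4/7}$ | $T^{-5/7}$ |
| LL | $T^{-1/3}$ | $T^{-2/3}$ |
| Local cubic | $T^{-1/5}$ | $T^{-4/5}$ |

A local cubic fit thus only matches the local constant fit. At the pointwise optimal order $b=T^{-2/5}$, the error of LL is $T^{-3/5}$, and so is that of RNW when $\nu=1$. Since $\nu=1$ is the case $f(0)>0$, the boundary behavior of RNW does change its global rate in the standard boundary setting.

**The boundary layer of RNW.** When $x$ is much smaller than $b$, nearly all the kernel mass lies to the right of $x$. Constraint (1) then forces a large transfer of weight to the left. Empirical likelihood sends this weight to the minimizer $u$ of $(u-x)k_{x,b}(u)$, which solves $x=u+\sqrt{bu}$. The proof indicates that about $Tb^\nu(x/b)^{4\nu-1}$ observations share it. This number falls to one while about $(Tb^\nu)^\gamma$ observations still lie to the left of $x$. The estimator therefore fails long before (1) becomes infeasible.

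**The sparse tail of local polynomials.** Roughly $N=b^{-1/2}$ observations lie where the spacings exceed the width of the kernel. The smallest of these spacings is about $1/N$ times a typical one. Near that pair, the fit passes through both points and has an error of order $N$. This happens on a set of probability about $1/T$, which contributes $N^2/T=1/(Tb)$.

### 2.3 Two Modifications

Both losses can be removed. Let $\tilde m_b^{rnw}(x)$ be the RNW estimator computed with smoothing parameter $\min(b,x/\log T)$. It still has nonnegative weights and reproduces linear functions. Let $\tilde m_b^{(p)}(x)$ be $\hat m_b^{(p)}(x)$ truncated to $[-\bar Y,\bar Y]$, where $\bar Y=1+\max_t|Y_t|$. Truncation is a standard device (Györfi, Kohler, Krzyżak and Walk, 2002).

**Theorem 3.** *Under (A1)-(A5), with probability tending to one, for all $b\in B_T$,*
$$R(\tilde m_b^{rnw})\lesssim b^2+\frac1{T\sqrt b},\qquad R(\tilde m_b^{(p)})\lesssim b^{p+1}+\frac1{T\sqrt b}.$$

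**Proof.** See Appendix A. ■

## 3 Application: The Square-Root Model of the Spot Rate

Let $X_t=r_{t\Delta}$ for a fixed $\Delta>0$, where $r$ is the stationary solution of the model of Cox, Ingersoll and Ross (1985),
$$dr_s=(\alpha_0-\alpha_1r_s)\,ds+\sigma\sqrt{r_s}\,dW_s,\qquad \alpha_1>0,\quad\nu=2\alpha_0/\sigma^2\ge1.$$
Take $Y_t=(X_{t+1}-X_t)^2/\Delta$. This is the response in Stanton's (1997) first-order estimator of the diffusion function.

The process is geometrically β-mixing (Genon-Catalot, Jeantheau and Larédo, 2000), and its marginal law is Gamma with shape $\nu$. This gives (A1) and (A3). The transition law is a Poisson mixture of Gamma laws with shapes $\nu,\nu+1,\ldots$ and a common scale $s_0$. Its density is therefore at most $1/s_0$, which gives (A2).

The function $m$ is quadratic, with $m''=2(1-e^{-\alpha_1\Delta})^2/\Delta\neq0$, so (A4) holds. The error $\epsilon_t$ is a polynomial in two Gamma variables. Given $X_t$, the values of $X_{t+1}$ that put $Y_t$ in a given interval of length $2c_0$ form a set of length at most $2\sqrt{2c_0\Delta}$. Hence (A5) holds for small $a_0$ and $c_0$.

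All our results therefore apply with $p=1$. The best exponent of LL is $2/3$ for every $\nu\ge1$, and RNW has a smaller exponent than NW exactly when $1\le\nu<\nu^*$.

The square-root designs simulated by GH have $\nu$ close to 6, so RNW loses no power of $T$ there. Their figures for this model also concern a linear drift at $T=600$. Our results are not a quantitative account of those experiments.

## 4 Conclusion

Under (A1)-(A5), pointwise equivalent Gamma kernel estimators can have different global rates. No choice of a constant smoothing parameter in $B_T$ brings LL to the exponent of NW, and the same is true of RNW when $\nu<\nu^*$. Truncation for LL, and less smoothing near the origin for RNW, remove the gaps. We have not determined the exact logarithmic factors. Unbounded or heavy-tailed design densities, and the Inverse Gaussian and Reciprocal Inverse Gaussian kernels, are not treated here.

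## A Appendix A: Proofs of Theorems

Let $F$ be the distribution function of $X_t$, and define the rank scale
$$w(x)=TF(x),\qquad w_t=w(X_t),\qquad\mathcal X=\{x:L^{-1}\le w(x)\le T-L^{-1}\}.$$
Then $TR(\hat m)=\int_{\mathcal D}(\hat m-m)^2\,dw$. Put $q=\lceil L^2\rceil$, so that $\beta(q)$ is negligible. For given $x$ and $b$, put
$$\ell=\sqrt{b(x+b)},\qquad z_t=(X_t-x)/\ell,\qquad n=n(x)=TEk_t.$$

We work on the event of Lemma B3, on which $\mathcal D\subset\mathcal X$. The function $k_{x,b}(u)|u-x|^j$ is log-concave on each side of $x$. Lemmata B1 and B3 therefore give, for each fixed $j$ and uniformly over $x\in\mathcal X$ and $0<b\le T^{-\eta}$,
$$\Big|\sum_tk_tz_t^j-TEk_tz_t^j\Big|+\Big|\sum_tk_tz_t^j\epsilon_t\Big|\lesssim1+\sqrt n.\tag{2}$$
The same holds with $|z_t|^j$ in place of $z_t^j$.

Call $x$ *dense* if $n\ge L^{K_0}$ and *sparse* otherwise. We fix $K_0$ so large that the left side of (2) is at most $n/L$ at dense points. We also require that every interval of $w$-length $h\ge L^{K_0}$ contain between $h/2$ and $2h$ observations.

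### A.1 Proof of Theorem 1

We need four lemmata. In them, $a_t$ denotes the normalized weight of $Y_t$ in the NW or RNW estimator. In both cases
$$1/a_t\ \propto\ e^{D(x,X_t)/b}+\lambda(X_t-x),$$
with $\lambda=0$ for NW. The right side is convex in $X_t$, so Lemma B3(c) gives
$$\Big|\sum_ta_t\epsilon_t\Big|\lesssim(\max_ta_t)^{1/2}.\tag{3}$$

**Lemma A1.** *Uniformly over $x\in\mathcal D$ and $0<b\le T^{-\eta}$:*

*(a) $|\hat m_b^{nw}(x)-m(x)|\lesssim b+n^{-1/2}$.*

*(b) If $x\ge bL$, then $|\hat m_b^{rnw}(x)-m(x)|\lesssim b+n^{-1/2}$.*

*(c) If $x$ is dense, then $|\hat m_b^{(p)}(x)-m(x)|\lesssim b^{(p+1)/2}+n^{-1/2}$.*

**Proof of Lemma A1.** At sparse points, (a) and (b) hold because $|Y_t|+|m(x)|\lesssim1$. Let $x$ be dense. Then $\sum k_t\asymp n$ and $\sum k_t|z_t|^j\le Cn$. By (2) and Lemma B1(c),
$$n^{-1}\Big|\sum_tk_tz_t\Big|\le C(1+x)^Cb/\ell+L^Cn^{-1/2}.\tag{4}$$
Since $\ell^2\lesssim b$, part (a) follows from Taylor's formula, (3) and (4).

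For (b), put $g_t=k_tz_t$ and $\bar\lambda=\lambda\ell$. We have $|g_t|\le C$, and the observations with $z_t\in[1/2,1]$ give $\sum g_t^2\ge cn$. Equation (1) reads $\sum g_t=\bar\lambda\sum g_t^2/(1+\bar\lambda g_t)$. As in Owen (1990), it follows that
$$\frac{|\bar\lambda|}{1+C|\bar\lambda|}\le\frac Cn\Big|\sum_tg_t\Big|.\tag{5}$$
For $x\ge bL$, the right side tends to zero uniformly by (4). Hence $\pi_t=1+o(1)$ and $a_t\le Ck_t/n$. The linear Taylor term vanishes by (1), and the remainder is $\lesssim\ell^2$. Now apply (3).

For (c), the matrix $(n^{-1}\sum_tk_tz_t^{i+j})_{0\le i,j\le p}$ has a bounded inverse, by (2) and Lemma B1(b). The estimator reproduces the degree-$p$ Taylor polynomial of $m$, whose remainder at $X_t$ is $\lesssim\ell^{p+1}|z_t|^{p+1}$. The noise is bounded by (2). ■

**Lemma A2.** *Let $m''\not\equiv0$. With probability tending to one, both $R(\hat m_b^{nw})$ and $R(\hat m_b^{rnw})$ are at least $c\{b^2+(T\sqrt b)^{-1}\}$ for all $b\in B_T$.*

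**Proof of Lemma A2.** Let $B(x)=xm''(x)/2$ for RNW, and add $m'(x)\{\nu-xU'(x)\}$ for NW. In both cases $B\not\equiv0$. Indeed, for NW, $B\equiv0$ would make $x^2f^2m'$ constant, and letting $x\to0$ would give $m'\equiv0$. Fix a compact interval $J\subset(0,\infty)$ with $\int_JB^2>0$.

Uniformly on $J$, Laplace's method gives
$$TEk_tz_t^j=Tf(x)\sqrt{2\pi bx}\,\{\mu_j+O(\sqrt b)\},\tag{6}$$
where $\mu_j$ are the standard normal moments. By (4) and (5), $\bar\lambda=O(T^{-c})$. Expand $\pi_t$ as a geometric series in $\bar\lambda g_t$, and apply Lemma B3(b) to each term on each side of $x$. This yields $\sum(\pi_t-1)k_t\epsilon_t=O(T^{-c}\sqrt n)$.

Put $s_b=(T\sqrt b)^{-1/2}$. By (2), (6), Lemma B1(c) and Taylor's formula, both estimators satisfy
$$\hat m_b(x)-m(x)=bB(x)+s_b\zeta_b(x)+O(T^{-c})(b+s_b),\qquad\zeta_b(x)=\frac{s_b\sum_tk_t\epsilon_t}{f(x)\sqrt{2\pi x}},$$
uniformly on $J\times B_T$. It remains to show that $\int_J\zeta_b^2\ge c$ and $\int_JB\zeta_b=o(1)$, uniformly in $b$.

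First fix $b$. We can write $\int_J\zeta_b^2=\sum_{s,t}\epsilon_s\epsilon_tA(X_s,X_t)$ for a nonrandom function $A$ satisfying
$$0\le A(u,u')\le CT^{-1}e^{-c|u-u'|/\sqrt b},\qquad A(u,u)\ge c/T\quad(u\in J).$$
The diagonal terms sum to at least $c$, by (A5) and Lemma B3(b). By (A2) and (A5), the terms with $0<|s-t|\le2q$ have total expected absolute value $\lesssim\sqrt b$.

Now square the sum over $|s-t|>2q$ and take expectations. If one of the four indices is at least $q$ away from the other three, the term is negligible. This follows from (13), the moment condition in (A5) and $E(\epsilon_t\mid X_t)=0$. Only $O(T^2q^2)$ terms remain, and each is $\lesssim\sqrt b/T^2$ by the Cauchy-Schwarz inequality and (A2). The second moment is therefore $\lesssim\sqrt b$.

Similarly, $\int_JB\zeta_b=\sum_t\epsilon_t\varphi(X_t)$ with $\varphi^2\le C\sqrt b/T$, so its second moment is also $\lesssim\sqrt b$. Thus, outside an event of probability $O(T^{-c})$, we have $\int_J\zeta_b^2\ge c$ and $|\int_JB\zeta_b|\le1/L$.

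Finally, $b\,\partial_bk_{x,b}=(D/b)e^{-D/b}$ is bounded, is unimodal on each side of $x$, and has integral $O(\sqrt b)$. Lemma B3(b) gives $|\zeta_b|+|b\,\partial_b\zeta_b|\lesssim1$. A union bound over a geometric grid in $B_T$ with ratio $1+L^{-K}$, for large $K$, finishes the proof. ■

The next two lemmata concern RNW at $x=\kappa b$ with $\kappa\le L$. Put $\tau=Tb^\nu$, $v_t=X_t/b$ and $k(v)=k_{x,b}(bv)$. For $v\le L^2$ we have $dw\asymp\tau v^{\nu-1}dv$.

Differentiation shows that $(\kappa-v)k(v)$ is maximized at the point $v_*$ given by
$$\kappa=v_*+\sqrt{v_*}.$$
Moreover, $-\log k(v_*)\le(\kappa-v_*)^2/(2v_*)=1/2$. Define
$$G(v)=\frac{(\kappa-v)k(v)}{\sqrt{v_*}\,k(v_*)}\le1,\qquad G_t=G(v_t).$$
On $(0,\kappa)$, the function $\psi=-\log G$ satisfies $\psi(v_*)=\psi'(v_*)=0$ and $\psi''(v)=(\kappa-v)^{-2}+\kappa v^{-2}$. With $d=|v/v_*-1|$, it follows that
$$\psi(v)\ge\tfrac18\kappa\min(d,d^2),\qquad\text{and}\qquad\psi(v)\le4\kappa d^2\ \text{ if }d\le1/(2L).\tag{7}$$
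For $v>2v_*$, the first bound uses convexity.

Rescale the multiplier so that $\pi_t=1/(1-\theta G_t)$. Suppose that $\tau$ exceeds a sufficiently large power of $L$ and that some $G_t\ge1/2$. Since $n\ge c\tau$, Lemma B1(c) and (2) give $\sum k_tz_t>0$, that is, $\sum G_t<0$. The function $\theta\mapsto\sum G_t/(1-\theta G_t)$ is increasing, so $\theta>0$. Positivity of the $\pi_t$ gives $\theta<2$.

By (1), $\sum(\pi_t-1)=\theta\sum\pi_tG_t=0$. We may therefore define
$$Q=\sum_{v_t<\kappa}(\pi_t-1)=\sum_{v_t>\kappa}(1-\pi_t),\qquad S=\sum_t\pi_tk_t.$$
The first expression gives $Q=\theta\sum_{v_t<\kappa}\pi_tG_t\le C(1+\sqrt\kappa)S$. At least $c\tau$ observations have $v_t\in[\kappa+1,\kappa+2]$, and there $k_t\ge e^{-2}$. The second expression therefore gives $S\ge e^{-2}(c\tau-Q)$. Combining the two bounds,
$$S\ge c\tau/(1+\sqrt\kappa).\tag{8}$$

**Lemma A3.** *Uniformly over $b\in B_T$ and $x=\kappa b\in\mathcal D$ with $\kappa\le L$,*
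$$\{\hat m_b^{rnw}(x)-m(x)\}^2\lesssim b^2+\min\{1,(\tau\kappa^{4\nu-1})^{-1}\}.$$

**Proof of Lemma A3.** Since $\sum a_tX_t=x$, we have $\sum a_t|X_t-x|\le2x$, and the bias is $\lesssim b$. By (3), it suffices to prove $\max a_t\lesssim(\tau\kappa^{4\nu-1})^{-1}$ when $\tau\kappa^{4\nu-1}\ge L^K$.

Put $\delta=L^{-K'}\kappa^{2\nu-1}$. We choose $K'$ large and then $K$ large. The interval $|v/v_*-1|\le\delta$ then contains at least $L^{-C}\tau\kappa^{2\nu}\delta$ observations, where $C$ does not depend on $K$ or $K'$. By (7), each of them has $G_t\ge1-4\kappa\delta^2\ge1/2$. Thus (8) applies, and each of them satisfies
$$1/\pi_t\le1/\max_s\pi_s+8\kappa\delta^2.\tag{9}$$

On the other hand, $Q\le\sum_{v_t>\kappa}\min(1,2|G_t|)$. For $v\ge L^2$ we have $k(v)\le e^{-v/2}$. Since $v_*\ge T^{-1}$, these terms are negligible. The number of observations with $v_t<L^2$ is $\lesssim\tau$. Hence $\sum_{v_t<\kappa}\pi_t\lesssim\tau$. Comparing this with (9) gives
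$$1/\max_s\pi_s+8\kappa\delta^2\ge L^{-C}\kappa^{2\nu}\delta.$$
Since $\kappa\delta^2=L^{-K'}\kappa^{2\nu}\delta$, the second term on the left can be absorbed when $K'$ is large. Therefore $\max\pi_s\lesssim\kappa^{1-4\nu}$, and (8) gives the claim. ■

**Lemma A4.** *There is a constant $K_1$ such that, with probability tending to one, $\tau^\gamma\lesssim TR(\hat m_b^{rnw})$ for all $b\in B_T$ with $\tau\ge L^{K_1}$.*

**Proof of Lemma A4.** We choose large constants $K'$, $K$ and $K_1$, in that order, and put $\delta=L^{-K'}$.

Call $j$ *good* if $|\epsilon_j|\ge c_0$ and $|w_t-w_j|\ge\delta$ for all $t\ne j$. Consider powers of two $M\in[L^{K_0+1},T/4]$. By Lemma B3(b), at least $c_0M/2$ indices have $w_j\in[M,2M]$ and $|\epsilon_j|\ge c_0$. By Lemma B2, the expected number of indices in this range that violate the spacing requirement is $\lesssim M\delta$. Take $K'$ large, and apply Markov's inequality and a union bound over the $O(L)$ values of $M$. With probability tending to one, each range $[M,2M]$ then contains at least $c_0M/4$ good indices. This event does not involve $b$.

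Given $b$, choose $M\asymp L^{-K}\tau^{(2\nu-1)/(4\nu-1)}$, which is admissible when $K_1$ is large. For a good $j$ with $w_j\in[M,2M]$, let $H_j$ be the set of $x$ for which $|v_*/v_j-1|\le\delta/(ML)$. On $H_j$,
$$M\asymp\tau\kappa^{2\nu},\qquad v_*\asymp\kappa^2,\qquad\kappa\asymp L^{-K/(2\nu)}\tau^{-1/(4\nu-1)}.\tag{10}$$
We show that $Y_j$ receives almost all the weight on $H_j$.

By (7), $G_j\ge1/2$, so $S\ge c\tau$. Put $d_t=|v_t/v_*-1|$. If $t\ne j$ and $v_t\le2v_*$, then $d_t\ge c|w_t-w_j|/M$, whereas $d_j\le2\delta/(ML)$. Since $\theta G_j<1$, (7) gives, for all $t\ne j$ with $v_t<\kappa$,
$$\pi_t\le\frac1{1-G_t/G_j}\le1+\frac1{\psi(v_t)-\psi(v_j)}\le1+\frac C{\kappa\min(d_t,d_t^2)}.$$

We sum the last fraction over two ranges.

- For $v_t\le2v_*$, each unit $w$-interval contains $\lesssim1$ observations. The sum is therefore $\lesssim M^2/(\kappa\delta^2)$.
- For $2v_*<v_t<\kappa$, the fraction is at most $C\kappa/v_t$. Also, $\#\{t:v_t\le v\}\le C\tau v$ for $v\in[v_*,1]$. Summing over dyadic ranges gives at most $CL\tau\kappa$.

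There are at most $C\tau\sqrt\kappa$ observations with $v_t\le\sqrt\kappa$, and $\pi_t\le1$ whenever $v_t\ge\kappa$. Since $\sum a_tv_t=\kappa$, the observations with $v_t>\sqrt\kappa$ have total weight at most $\sqrt\kappa$. Altogether,
$$1-a_j\le L^C\big(\delta^{-2}\tau\kappa^{4\nu-1}+\sqrt\kappa\big),$$
where $C$ does not depend on $K$. By (10), for large $K$ we have $(1-a_j)\max_t|Y_t|=o(1)$. Consequently,
$$\hat m_b^{rnw}(x)-m(x)=\epsilon_j+o(1)\qquad(x\in H_j).$$

The sets $H_j$ lie in $\mathcal D$, and they are disjoint because $a_j>1/2$ on $H_j$. Each has $w$-length at least $c\tau\kappa^\nu\delta/(ML)$. Summing over good $j$ gives
$$TR(\hat m_b^{rnw})\ge c\tau\kappa^\nu\delta/L\ge L^{-C}\tau^\gamma.\qquad■$$

**Completion of the proof.** Lemma A1(a) and (12) give the upper bound for NW. Lemma A1(b) gives the same bound for RNW on $x\ge bL$. On $x<bL$, Lemma A3 bounds the contribution to $TR$, up to logarithms, by
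$$Tb^2+\int_0^\infty\min\{1,(\tau\kappa^{4\nu-1})^{-1}\}\,\tau\kappa^{\nu-1}d\kappa=Tb^2+C\tau^\gamma.$$
The lower bounds follow from Lemmata A2 and A4. When $\tau<L^{K_1}$, Lemma A2 alone suffices because $\tau^\gamma\lesssim1$. ■

### A.2 Proof of Theorem 2

For a set $I$ of $p+1$ indices, let $P_I$ be the polynomial interpolating $(X_t,Y_t)_{t\in I}$. Jacobi's formula for least squares, a consequence of the Cauchy-Binet identity (see Wu, 1986), states that
$$\hat m_b^{(p)}(x)=\sum_I\omega_IP_I(x),\qquad\omega_I\propto\prod_{t\in I}k_t\prod_{s,t\in I,\ s<t}(X_s-X_t)^2,\qquad\sum_I\omega_I=1.\tag{11}$$
By Lemma B3(a), the squared products of spacings lie between $T^{-C}$ and $T^C$, and $|P_I(x)|\le T^C$.

Call $I$ *dominated* if $\prod_{t\in I}k_t\le e^{-L^2}\prod_{t\in I'}k_t$ for some other set $I'$ of $p+1$ indices. Dominated sets have negligible total weight and make a negligible contribution to (11).

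**Lemma A5.** *There is a constant $K_2$ with the following property. If $x\in\mathcal D$ is sparse and $I$ is not dominated, then $|w_t-w(x)|\le L^{K_2}$ for all $t\in I$.*

**Proof of Lemma A5.** Let $D_0$ be the $(p+1)$th smallest value of $D(x,X_t)$. If $I$ is not dominated, all its members satisfy $D(x,X_t)\le D_0+bL^2$.

The interval $J_0=\{u:D(x,u)\le D_0\}$ contains at most $p+2$ observations, so its $w$-length is $\lesssim1$. By convexity of $D(x,\cdot)$ and Lemma B1(b), raising the level by $bL^2$ extends $J_0$ by at most $4\ell L^2$ on each side.

On the part of these extensions that lies in $\mathcal X$, Lemma B1(a) gives $u\lesssim x+\ell$. It also gives $1-F(u)\lesssim1-F(x)$, because the hazard rate is $\lesssim1$ and $\ell L^2=O(T^{-c})$. The added $w$-length is therefore
$$\lesssim T\ell(x+\ell)^{\nu-1}\{1-F(x)\}\lesssim n\lesssim1.\qquad■$$

**(i) Upper bound.** By Lemma A1(c) and (12), dense points contribute $\lesssim b^{p+1}+(T\sqrt b)^{-1}$ to $R$.

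For sparse points, define
$$\Lambda_j=\sum\prod_{i=1}^p|w_{t_i}-w_j|^{-1},$$
where the sum is over distinct $t_1,\ldots,t_p$ with $T^{-2}\le|w_{t_i}-w_j|\le2L^{K_2}$, and only observations in $\mathcal X$ are counted. Lagrange's formula, Lemma A5 and Lemma B1(a) give
$$|\hat m_b^{(p)}(x)-m(x)|\lesssim1+\sum_j\Lambda_j\mathbf 1\{|w_j-w(x)|\le L^{K_2}\}.$$

By Lemma B2, the sum of $\Lambda_j$ over $\min(w_j,T-w_j)\le N$ has expectation $\lesssim N$. By Markov's inequality, with probability tending to one this sum is $\lesssim N$ for all powers of two $N\in[1,T]$. By (12), sparse points satisfy $\min(w,T-w)\lesssim b^{-1/2}$. Minkowski's inequality now bounds their contribution to $TR$ by $L^C\{b^{-1/2}+(b^{-1/2})^2\}$, as required.

**(ii) Existence of a close pair.** Let $N\in[T^{\eta/3},T^{1/2}]$ be a power of two. Let $V$ count the pairs $(i,j)$ with
$$|i-j|\ge q,\qquad T-w_i\in[N,2N],\qquad0<w_j-w_i\le L^3/N,\qquad|\epsilon_i-\epsilon_j|\ge c_0.$$
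By (13) and (A5), $EV\asymp L^3$.

Consider the terms of $E\{V(V-1)\}$. Those with four indices mutually at least $q$ apart sum to at most $(EV)^2$, up to a negligible error. Those with a shared index contribute $\lesssim N^{-1}$, by the first part of Lemma B2. The remaining terms contribute $\lesssim N^{-1}$ by its second part, since $Tf\ge L^{-C}N$ in this range. Hence $\operatorname{Var}V\le EV+o(1)$, and $\Pr(V=0)=O(L^{-3})$.

Put $\delta=L^{-K'}$. Call a counted pair *spoiled* if some other pair of observations, both within $w$-distance $2L^{K_2}$ of $X_i$, has $w$-spacing less than $\delta$. The other pair may contain $i$ or $j$. By Lemma B2, the expected number of spoiled pairs is $\lesssim\delta$, which is $O(L^{-3})$ for large $K'$. With probability tending to one, there is thus an unspoiled pair for every $N$.

**(iii) Lower bound.** Given $b$, take $N\asymp L^{-K}b^{-1/2}$, with $K$ large relative to $K'$, and let $(i,j)$ be an unspoiled pair. Put $\rho=Tf(X_i)$, so that $\rho\lesssim N$. Within $w$-distance $2L^{K_2}$ of $X_i$, we have $Tf=\rho\{1+o(1)\}$.

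Let $w(x)-w_i\in[\delta/20,\delta/10]$. Such an $x$ lies in $\mathcal D$ and is sparse. Both $X_i$ and $X_j$ are within $0.2\delta/\rho$ of $x$, and every other observation is at least $0.8\delta/\rho$ away. Near $x$ we have $D(x,u)\sim(u-x)^2/(2x)$, and $D$ increases with the distance from $x$ on each side. Since $x\le CL$, for $s\ne i,j$ and large $K$,
$$D(x,X_s)-\max\{D(x,X_i),D(x,X_j)\}\ge\frac{c\delta^2}{\rho^2L}\ge bL^2.$$
Every set $I$ that omits $i$ or $j$ is therefore dominated.

For an undominated $I$, apply Lagrange's formula to the values $Y_t-Y_i$. By Lemma A5, and because the pair is unspoiled,
$$P_I(x)=(Y_j-Y_i)\frac{x-X_i}{X_j-X_i}\prod_{s\in I\setminus\{i,j\}}\frac{x-X_s}{X_j-X_s}+O(L^C).$$
Each factor in the product is at least $1/2$, and $|Y_j-Y_i|\ge c_0/2$. The leading terms thus have a common sign and magnitude at least $c\delta N/L^3$. Inserting this in (11) and integrating over $x$ gives
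$$TR(\hat m_b^{(p)})\ge c\delta^3N^2/L^6\ge L^{-C}/b.$$

It remains to account for the bias. Take a compact interval in $(0,\infty)$ on which $m^{(p+1)}$ does not vanish. There, (2), (6) and Taylor's formula give
$$\hat m_b^{(p)}(x)-m(x)=-\left\{\frac{\mathrm{He}_{p+1}(0)}{(p+1)!}m^{(p+1)}(x)+o(1)\right\}\ell^{p+1}+O(L^Cn^{-1/2}).$$
Here $\mathrm{He}_{p+1}$ is the monic Hermite polynomial. It appears because $z^{p+1}-\mathrm{He}_{p+1}(z)$ is the Gaussian projection of $z^{p+1}$ on polynomials of degree at most $p$. For odd $p$, $\mathrm{He}_{p+1}(0)\ne0$. Hence $R\ge cb^{p+1}-L^C/(T\sqrt b)$. The subtracted term is of smaller order than the lower bound already proved, so the two bounds combine.

**(iv) Gaussian kernel.** Set $D(x,u)=(u-x)^2/2$ and $\ell=\sqrt b$. Lemma B1(b) and (2) remain valid, and (6) holds with $\sqrt{2\pi b}$ in place of $\sqrt{2\pi bx}$. Lemma B1(c) is not used in Lemma A1(c) or in this subsection, so the same proof applies. ■

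### A.3 Proof of Theorem 3

Lemma A1(b) applies to $\tilde m_b^{rnw}$ at every $x\in\mathcal D$. For $x<bL$, the smoothing parameter $x/L$ gives $n\ge cw(x)/\sqrt L$. This region therefore contributes $\lesssim Tb^2+\int_{1/L}^Tdw/w$ to $TR$. The remaining region is bounded as in Theorem 1.

For $\tilde m_b^{(p)}$, take $K\ge K_0$ large. If $n\ge L^K$, Lemma A1(a) gives $|m(x)|\le|\hat m_b^{nw}(x)|+1\le\bar Y$. Truncation then cannot increase the error, and Lemma A1(c) applies. If $n<L^K$, the error is $\lesssim1\lesssim n^{-1/2}$. Integrating with (12) completes the proof. ■

## B Appendix B: Auxiliary Results

Lemma B1 collects deterministic bounds. Lemmata B2 and B3 handle the serial dependence.

**Lemma B1.** *Under (A3), the following hold uniformly over $x\in\mathcal X$ and $0<b\le T^{-\eta}$.*

*(a) We have $x\le CL$. The ratios $x^\nu/F(x)$ and $f(x)/[x^{\nu-1}\{1-F(x)\}]$ lie in $[L^{-C},L^C]$. Consequently $Tf(x)\ge L^{-C}$. Also, on any subinterval of $\mathcal X$ of $w$-length $\lesssim1$, each of $x$, $1-F$ and $f$ varies by a factor $\lesssim1$.*

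*(b) With $z=(u-x)/\ell$, we have $k_{x,b}(u)\ge e^{-1}$ for $0\le z\le1$ and $k_{x,b}(u)\le e^{-|z|/4}$ for $|z|\ge1$. Furthermore, $n\asymp T\ell f(x)(1+\ell/x)^{\nu-1}$ and $TEk_t|z_t|^j\le C_jn$, and the matrix $(TEk_tz_t^{i+j}/n)_{0\le i,j\le p}$ has smallest eigenvalue at least $c$. Finally,*
$$\sqrt b\,\min\{w(x),T-w(x)\}\lesssim n(x),\qquad\int_{\mathcal X}\frac{dw}{n}\lesssim b^{-1/2}.\tag{12}$$

*(c) For the Gamma kernel, $E\{k_t(X_t-x)\}=bE[k_t\{\nu-X_tU'(X_t)\}]$.*

**Proof of Lemma B1.** (a) On bounded intervals, $f\asymp x^{\nu-1}$ and $F\asymp x^\nu$. For large $x$ we have $c\le-f'/f\le Cx^C$, so that $cx^{-C}f\le1-F\le Cf\le Ce^{-cx}$. These bounds give the first assertions. The last one follows because $w$ and $T-w$ are at least $1/L$ on $\mathcal X$.

(b) We have $D(x,u)=\int_x^u(y-x)y^{-1}dy$ and $b\le\ell\le x+b$. Hence $b/4\le D(x,x+\ell)\le b$, and $D(x,x-\ell)\ge b/2$ if $x>\ell$. Convexity gives the bounds on the kernel.

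Since $\ell=O(T^{-c})$, (A3) gives $f(u)\le Cf(x+\ell)(1+|z|)^{\nu-1}e^{|z|/8}$ for all $u>0$. It also gives $f(u)\ge cf(x+\ell)$ for $1/2\le z\le1$. These inequalities prove the claims about $n$, the moments and the matrix. In particular $n\ge cT\sqrt{bx}f(x)$, which together with (a) yields (12). For the Gaussian kernel the argument is the same, with $n\ge cT\sqrt bf(x)$.

(c) Integrate the derivative of $uk_{x,b}(u)f(u)$ over $(0,\infty)$. ■

We use the following standard property of β-mixing (see Yu, 1994). If $W_1,\ldots,W_r$ are groups of observations in successive time ranges separated by at least $q$, then
$$\big\|\mathcal L(W_1,\ldots,W_r)-\mathcal L(W_1)\otimes\cdots\otimes\mathcal L(W_r)\big\|_{TV}\le(r-1)\beta(q).\tag{13}$$

**Lemma B2.** *Assume (A1)-(A3) and fix $r$. Let $H\ge0$ be supported in $[L^{-1},T-L^{-1}]^r$ and bounded by a fixed power of $T$. Up to a negligible error,*
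$$E\sum_{t_1,\ldots,t_r\ \mathrm{distinct}}H(w_{t_1},\ldots,w_{t_r})\lesssim\int H.$$
*If $Tf\ge\rho$ in every coordinate on the support of $H$, then the tuples having two indices less than $q$ apart contribute $\lesssim\rho^{-1}\int H$, again up to a negligible error.*

**Proof of Lemma B2.** Order the indices and split them into groups at every gap of at least $q$. By (13), the groups may be treated as independent. By (A2), the joint density within a group is at most a constant times the marginal density of its first member.

Now sum over the indices. The first member of a group has at most $T$ positions and contributes $Tf(x)\,dx=dw$. Each further member has at most $q$ positions and contributes $Cq\,dx=Cq\,dw/(Tf)$. Lemma B1(a) gives the first claim. In the second claim, at least one such factor occurs, and it is at most $Cq\,dw/\rho$. ■

**Lemma B3.** *Under (A1)-(A5), the following hold simultaneously with probability tending to one.*

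*(a) For all $s\ne t$, we have $X_t\in\mathcal X$, $|Y_t|+|\epsilon_t|\lesssim1$ and $|w_s-w_t|\ge T^{-2}$.*

*(b) Let $e_t$ be any of $1$, $\epsilon_t$ and $\mathbf 1\{|\epsilon_t|\ge c_0\}$. For every $\varphi:(0,\infty)\to[0,1]$ whose superlevel sets are intervals,*
$$\Big|\sum_t\varphi(X_t)e_t-TE\{\varphi(X_1)e_1\}\Big|\lesssim1+\{TE\varphi(X_1)\}^{1/2}.$$

*(c) Let $a_t\ge0$ sum to one, and suppose that each set $\{t:a_t>s\}$ consists of the observations in some interval. Then $|\sum_ta_t\epsilon_t|\lesssim(\max_ta_t)^{1/2}$. The weights may depend on the data.*

**Proof of Lemma B3.** Part (a) follows from union bounds, (A4), (A5) and Lemma B2.

For (b), first let $\varphi$ be the indicator of an interval whose endpoints are integers on the $w$-scale. Truncate $e_t$ at a large power of $L$, which changes its mean negligibly. Split the sum into residue classes modulo $q$. By (13), each class may be treated as an independent sample. Bernstein's inequality then gives the bound with probability $1-O(qT^{-4})$, and there are only $O(T^2)$ such intervals.

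An arbitrary interval differs from one of these by parts of two unit cells, each containing $\lesssim1$ observations. For general $\varphi$, write $\varphi=\int_0^1\mathbf 1\{\varphi>s\}\,ds$ and use Jensen's inequality.

For (c), part (b) shows that the sum of the errors over an interval containing $h$ observations is $\lesssim\sqrt h$ in absolute value. Since $\#\{t:a_t>s\}\le1/s$,
$$\Big|\sum_ta_t\epsilon_t\Big|\le\int_0^{\max a_t}\Big|\sum_{t:\,a_t>s}\epsilon_t\Big|\,ds\lesssim\int_0^{\max a_t}s^{-1/2}ds=2(\max_ta_t)^{1/2}.\qquad■$$
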